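\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[square, authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\opt}{\mathtt{opt}}

\title{Short Proofs of the Dimension Lower Bounds for Online Chasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nested chasing problem, a player must enter each set of a decreasing sequence as it is revealed, and its movement is compared with the best path in hindsight. \citet{Pap} proved that the competitive ratio for convex bodies is $\Omega(d^{1/6})$ in every $d$-dimensional normed space, and that neither the doubling dimension nor the Assouad dimension of a metric space bounds the ratio for balls.

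We give short, self-contained proofs of these theorems in stronger form. For convex bodies, one determinant comparison replaces the Banach--Mazur estimates and gives the bound $\sqrt d/4$ in every norm. For balls, one explicit metric on the nonnegative integers, raised to the power $1/\rho$, has Assouad dimension $\rho$, doubling dimension between $\rho$ and $\rho+2$, and infinite competitive ratio. This works for every $\rho\ge1$, and we show that no space of Assouad dimension below $1$ has infinite nested ratio.
\end{abstract}

\section{Introduction and Related Work}

Fix a metric space $(X,D)$ and a family of nonempty subsets, called requests. A player starts at $x_0$ and answers the $t$-th request $K_t$ with a point $x_t\in K_t$, without knowing the later requests. After $T$ rounds it has paid
\[
 \cost=\sum_{t=1}^T D(x_{t-1},x_t).
\]
Let $\opt$ be the infimum of this sum over all feasible paths from $x_0$. The competitive ratio of the player is the least $C\in[1,\infty]$ such that $\cost\le C\cdot\opt$ on all instances.

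\begin{definition}
We write $R(X)$ for the infimum of the competitive ratios of deterministic players, and $\hat R(X)$ for the same infimum when the requests must be nested: $K_1\supseteq K_2\supseteq\cdots$. The requests are convex bodies when $X$ is a normed space, and closed balls $\bar B(x,r)=\{y:D(x,y)\le r\}$ when $X$ is a general metric space.
\end{definition}

Since $R(X)\ge\hat R(X)$, we state lower bounds only for $\hat R$. For convex bodies they also apply to randomized players: the mean position of such a player is feasible by convexity and costs no more by Jensen's inequality.

Convex body chasing goes back to \citet{FL}, whose adversary requests faces of a cube and gives $\hat R(\ell_p^d)\ge d^{1-1/p}$. \citet{BKLLS} added the bound $\Omega(\sqrt d)$ for $\ell_p^d$ using Hadamard matrices, and \citet{CLW} showed that the larger of these two bounds is tight. In the other direction, \citet{Sel} proved $R(X)\le d$ for every norm on $\R^d$.

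\citet{Pap} studied how far dimension determines the ratio, and proved the following three theorems (Theorems 1.2, 1.4 and 1.6 there). The two metric dimensions are defined in Section~\ref{sec:prelim}.
\begin{itemize}
\item[(A)] Every $d$-dimensional normed space has $\hat R(X)=\Omega(d^{1/6})$, and $\hat R(\ell_p^d)=\Omega(\max(d^{1-1/p},\sqrt d))$.\footnote{The range is printed there as $p\in[0,\infty]$. We read it as $p\in[1,\infty]$, which is the range where $\ell_p^d$ is normed and the range treated by the proof.}
\item[(B)] Given $\gamma>1$ and $\rho,N>0$, some metric space of $\gamma$-cover dimension $\Theta_\gamma(\rho)$ has $\hat R(X)\ge N$.
\item[(C)] For all $\rho$ above an absolute constant, some countable metric space of Assouad dimension $\rho$ has $\hat R(X)=\infty$.
\end{itemize}

The proof of (A) transfers the cube adversary to $X$ through the $O(d^{5/6})$ bound of \citet{Gia} on the Banach--Mazur distance to $\ell_\infty^d$. The recent $O(d^{2/3})$ bound of \citet{FNY} improves the outcome to $\Omega(d^{1/3})$. \citet{Chr} proved $R(X)=\Omega(d)$ in every norm, using requests that are not nested and passing from Euclidean to general norms by Milman's quotient-of-a-subspace theorem. Pulling requests back from a quotient preserves nesting, so that theorem can also be used to get $\hat R(X)=\Omega(\sqrt d)$. Each of these routes rests on a substantial result of convex geometry.

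The proof of (B) places a line of ball centers far from a grid, and uses lemmas on the dimensions of normed spaces, subspaces and unions. The proof of (C) glues infinitely many such spaces together. It then attaches a further set, supplied by an intermediate-value theorem for Assouad dimension \citep{WW}. We know of no other proofs of (B) and (C).

\paragraph{Our Results.}
We prove all three statements directly, without invoking any of the results above. The first theorem contains (A).

\begin{theorem}\label{thm:norm}
Every $d$-dimensional real normed space satisfies $\hat R(X)\ge\sqrt d/4$. In addition, $\hat R(\ell_p^d)\ge d^{1-1/p}$ for $1\le p\le\infty$.
\end{theorem}

The order $\sqrt d$ is attained by Euclidean space \citep{CLW}. The proof is short because the cube adversary does not need a copy of the cube. It needs only a decreasing chain of subspaces, which can be chosen greedily. Both ingredients are classical: the adversary is that of \citet{FL}, and the determinant comparison is a standard weak form of the lemma of \citet{DR}. Our contribution is to combine them.

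The second theorem contains both (B) and (C); see Remark~\ref{rem:B} for (B) with small $\rho$.

\begin{theorem}\label{thm:ball}
For every real $\rho\ge1$ there is a countable metric space $X_\rho$ such that
\[
 \hat R(X_\rho)=\infty,\qquad \dim_A(X_\rho)=\rho,\qquad
 \rho\le\dim_\gamma(X_\rho)\le\rho+\log_\gamma4\quad\text{for all }\gamma>1.
\]
\end{theorem}

We keep two ideas of \citet{Pap}: the adversary deletes each point the player visits, and a point is deleted from a ball by adding $1$ to its distance from the center. Earlier, \citet[Theorem 4.1]{HJLW} had used one center per subset to show that balls in doubling spaces can shatter arbitrarily large sets. Our simplification is to find all the centers inside the dyadic ultrametric on the integers, by coding finite sets in binary as \citet{Ack} and \citet{Rad} do. No points are added and nothing is glued, so both dimensions come from counting dyadic intervals.

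Our last result is not needed for (A)--(C). It shows that the best constant in (C) is $1$.

\begin{theorem}\label{thm:upper}
Every metric space with $\dim_A(X)<1$ has $\hat R(X)<\infty$.
\end{theorem}

\section{Competitive Ratio Bounds through Chains of Subspaces}

In this section we prove Theorem~\ref{thm:norm}. Let $X=(\R^d,\n{\cdot})$, with all distances measured in $\n{\cdot}$.

\begin{lemma}\label{lem:chain}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_m$ be subspaces of $X$. Suppose that $v_t\in V_{t-1}$ is at distance at least $a>0$ from $V_t$ for $1\le t\le m$, and that $\n{\pm v_1\pm\dots\pm v_m}\le b$ for all signs. Then $\hat R(X)\ge ma/b$.
\end{lemma}

\begin{proof}
Put $x_0=y_0=0$. The two flats $y_{t-1}\pm v_t+V_t$ lie in $y_{t-1}+V_{t-1}$ and are at least $2a$ apart. So we can choose $y_t=y_{t-1}\pm v_t$ such that $K_t=y_t+V_t$ is at distance at least $a$ from $x_{t-1}$. These requests are nested and cost the player at least $ma$. All of them contain $y_m$, so $\opt\le b$.

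If requests must be compact with nonempty interior, request instead the closed $\varepsilon$-neighborhood of $K_t$ intersected with $\bar B(0,b+1)$. Each step then costs at least $a-\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

Write $|\cdot|$ for the Euclidean norm.

\begin{lemma}[Dvoretzky--Rogers]\label{lem:DR}
After a linear change of coordinates, $\n{x}\le|x|$ for all $x$, and every subspace $V$ with $\dim V\ge d/2$ contains a vector $v$ with $|v|=1$ and $\n{v}\ge1/2$.
\end{lemma}

\begin{proof}
The linear maps $A$ with $\n{Ax}\le|x|$ for all $x$ form a compact set containing an invertible map. Choose one with $|\det A|$ maximal. Replacing $\n{\cdot}$ by $\n{A\,\cdot}$, we may assume it is the identity.

Let $a=\max\{\n{v}:v\in V,\ |v|=1\}\in(0,1]$. For $v\in V$ and $w\in V^\perp$, set $M(v+w)=(v/a+w)/\sqrt2$. Then
\[
 \n{M(v+w)}\le\frac{|v|+|w|}{\sqrt2}\le|v+w|.
\]
By maximality, $1\ge\det M=2^{-d/2}a^{-\dim V}\ge(2a)^{-d/2}$. Hence $a\ge1/2$.
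\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Use the coordinates of Lemma~\ref{lem:DR}, and let $V_0=\R^d$ and $m=\lceil d/4\rceil$. For $t=1,\dots,m$, pick $v_t\in V_{t-1}$ with $|v_t|=1$ and $\n{v_t}\ge1/2$. Take a linear functional $f_t$ with $f_t\le\n{\cdot}$ and $f_t(v_t)=\n{v_t}$, and put
\[
 V_t=V_{t-1}\cap v_t^\perp\cap\ker f_t.
\]
Each choice of $v_t$ is possible because $\dim V_{t-1}\ge d-2(t-1)\ge d/2$. For $w\in V_t$ we have $\n{v_t-w}\ge f_t(v_t-w)\ge1/2$. The $v_t$ are orthonormal, so their signed sums have norm at most $\sqrt m$. Lemma~\ref{lem:chain} now gives $\hat R(X)\ge\sqrt m/2\ge\sqrt d/4$.

For $\ell_p^d$, apply Lemma~\ref{lem:chain} with $m=d$, $v_t=e_t$, $V_t=\operatorname{span}(e_{t+1},\dots,e_d)$, $a=1$ and $b=d^{1/p}$.
\end{proof}

\section{Metric-Dimension Preliminaries}\label{sec:prelim}

We need only the definitions, which agree with those of \citet{Pap}. Let $B(x,R)$ be the open ball, and let $N_r(E)$ be the least number of open balls of radius $r$ needed to cover $E$.

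\begin{definition}
For $\gamma>1$, put $\lambda_\gamma=\sup_{x,R}N_{R/\gamma}(B(x,R))$. The \textbf{$\gamma$-cover dimension} is $\dim_\gamma(X)=\log_\gamma\lambda_\gamma$. The case $\gamma=2$ is the doubling dimension.
\end{definition}

\begin{definition}
The \textbf{Assouad dimension} $\dim_A(X)$ is the infimum of the $s\ge0$ such that, for some $C$, we have $N_r(B(x,R))\le C(R/r)^s$ whenever $x\in X$ and $0<r<R$.
\end{definition}

\section{Infinite Competitive Ratio in Every Dimension $\rho\ge1$}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
The points of $X_\rho$ are the nonnegative integers, and $[a,b)$ denotes an interval of integers.

\paragraph{The Space.}
For $j\in\mathbb Z$, the \emph{level-$j$ cell} of $x$ is
\[
 Q_j(x)=\{y:\lfloor y/2^j\rfloor=\lfloor x/2^j\rfloor\}.
\]
It is a dyadic interval of $2^j$ points if $j\ge0$, and a single point if $j\le0$. For $x\ne y$, let $u(x,y)\ge2$ be the size of the smallest cell containing both.

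Every $z\ge1$ has a unique binary expansion $z=2^k+\sum_{i\in F}2^i$ with $F\subseteq[0,k)$. We say that $z$ \emph{marks} the elements of $F$. Put $\delta(x,x)=0$ and, for $x\ne y$,
\[
 \delta(x,y)=\begin{cases}u(x,y)+1&\text{if one of $x,y$ marks the other,}\\ u(x,y)&\text{otherwise.}\end{cases}
\]
The metric of $X_\rho$ is $D=\delta^{1/\rho}$.

\paragraph{The Triangle Inequality.}
The cells containing a point $y$ are nested. So for distinct $x,y,z$,
\[
 \delta(x,z)\le\max\{u(x,y),u(y,z)\}+1\le\delta(x,y)+\delta(y,z).
\]
Since $t\mapsto t^{1/\rho}$ is increasing and subadditive, $D$ is a metric as well.

\paragraph{The Balls.}
For every $k\ge1$ and $F\subseteq[0,k)$, the point $z=2^k+\sum_{i\in F}2^i$ satisfies
\begin{equation}\label{eq:balls}
 \{y:\delta(z,y)\le2^{k+1}\}=[0,2^{k+1})\setminus F.
\end{equation}
Indeed, if $y\ge2^{k+1}$, then $u(z,y)\ge2^{k+2}$. If $y\in F$, then $y<2^k\le z$, so $\delta(z,y)=2^{k+1}+1$. Any other $y\ne z$ is not marked by $z$, and it marks only numbers below $k<z$, so $\delta(z,y)=u(z,y)\le2^{k+1}$. Thus every set in \eqref{eq:balls} is a closed ball of $X_\rho$.

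\paragraph{The Dimensions.}
For distinct points, $u$ is a power of two and $u\le\delta\le2u$. Therefore
\[
 Q_{j-1}(x)\subseteq B(x,R)\subseteq Q_j(x)\qquad\text{whenever } 2^j<R^\rho\le2^{j+1}.
\]
Let $0<r<R$, with $2^i<r^\rho\le2^{i+1}$. The cell $Q_j(x)$ consists of at most $2^{j-i+1}$ cells of level $i-1$, and each of these lies in a ball of radius $r$. Also, balls of radius $1$ are single points, and $Q_{j-1}(x)$ has at least $2^{j-1}$ points. Hence
\begin{equation}\label{eq:cover}
 N_r(B(x,R))\le4(R/r)^\rho\qquad\text{and}\qquad N_1(B(x,R))\ge R^\rho/4.
\end{equation}
This gives $\dim_A(X_\rho)=\rho$ and $\lambda_\gamma\le4\gamma^\rho$. Covering $h$ times in succession gives $\lambda_\gamma^h\ge N_1(B(0,\gamma^h))\ge\gamma^{h\rho}/4$ for all $h\ge1$, so $\lambda_\gamma\ge\gamma^\rho$.

\paragraph{The Competitive Ratio.}
Fix integers $n\ge2$ and $k\ge n^{2\rho}$. Start the player at $x_0=0$ and request
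\[
 K_t=[0,2^{k+1})\setminus\{x_0,\dots,x_{t-1}\},
\]
stopping at the first round $T$ with $x_T\ge k$ or $T=n-1$. Every deleted point is below $k$, so by \eqref{eq:balls} these are nested closed balls. At most $n-1$ points are deleted, including $0$. Hence some $y\in[1,n)$ survives, and
\[
 0<\opt\le D(0,y)\le(2y+1)^{1/\rho}\le(2n)^{1/\rho}.
\]
If $x_T\ge k$, then $\cost\ge D(0,x_T)\ge k^{1/\rho}\ge n^2$. Otherwise the player has visited $n$ distinct points, and $\cost\ge n-1$. In both cases the ratio is at least $(n-1)/(2n)^{1/\rho}$, which tends to infinity with $n$ when $\rho>1$. This is already enough for (B) and (C).

\paragraph{The Endpoint $\rho=1$.}
Take $n=2^m$, and charge a move $2^j$ for each level $j\ge0$ at which it changes cell. A move with $u=2^h$ is charged $2^h-1$, which is less than its cost. For $0\le j<m$, a path through $n$ distinct points changes its level-$j$ cell at least $n/2^j-1\ge n/2^{j+1}$ times. So $\cost\ge mn/2$ in both cases above, while $\opt\le2n$. The ratio is at least $m/4$, which is again unbounded.
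\end{proof}

\begin{remark}\label{rem:B}
For $\rho$ near $0$, the dimension in (B) has to be read as $\Theta_\gamma(1+\rho)$, which is what the construction of \citet{Pap} gives. The reason is that every space with two distinct points has $\lambda_\gamma\ge2$; otherwise repeated covering would put both points in arbitrarily small balls. The space $X_{1+\rho}$ proves (B) for all $\rho>0$, and for all $\gamma$ and $N$ at once.

If a finite example is wanted, truncate $X_\rho$ to $[0,2^{k+1})$. The adversary and the first bound in \eqref{eq:cover} are unaffected, and the second bound still holds for $R^\rho\le2^{k+1}$. For large $n$ the ratio therefore exceeds $N$, and the $\gamma$-cover dimension lies between $\rho/2$ and $\rho+\log_\gamma4$.
\end{remark}

\section{An Upper Bound on $\hat R(X)$ below Dimension One}

The proof combines the usual hierarchical construction of short tours in low-dimensional sets with the radius-doubling reduction of \citet{BBEKU}.

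\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are $C$ and $s<1$ with $\lambda_\gamma\le C\gamma^s$ for all $\gamma>1$. Fix $\gamma$ so large that $\lambda:=\lambda_\gamma<\gamma$.

\paragraph{Bounded Requests.}
First consider arbitrary nonempty sets $S_1\supseteq S_2\supseteq\cdots$ inside $B(x_0,R)$. Build a tree of balls with root $B(x_0,R)$, in which each ball is covered by an ordered list of at most $\lambda$ children whose radius is $\gamma$ times smaller. A point $x$ of the root determines a branch, by always passing to the first child that contains $x$. Let $a_j(x)$ be the node at depth $j$ on this branch, and order the nodes of each depth lexicographically.

In round $t$, move to a point $x_t\in S_t$ that minimizes $a_t$. This point also minimizes $a_j$ on $S_t$ for every $j\le t$. By nesting, $a_j(x_t)$ is nondecreasing for $t\ge j$, so it changes at most $j+\lambda^j$ times in all. Every move between distinct points changes some $a_j$ with $j\ge1$. For the least such $j$, both ends lie in one ball of radius $R\gamma^{1-j}$. The cost after the first move is therefore at most $LR$, where
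\[
 L=2\sum_{j\ge1}(j+\lambda^j)\gamma^{1-j}<\infty.
\]

\paragraph{General Requests.}
Stay at $x_0$ as long as $x_0\in K_t$. After that, $D(x_0,K_t)>0$ because $K_t$ is closed. Let $R_t$ be the least number of the form $2^i$, $i\in\mathbb Z$, that exceeds $D(x_0,K_t)$. Then $R_t$ is nondecreasing and $R_T\le2\,\opt$. On each maximal run of rounds with the same value $R_t=R$, restart the strategy above on the sets $K_t\cap B(x_0,R)$. The first move of the run costs at most $2R$. Summing over the runs gives
\[
 \cost\le(L+2)\cdot2R_T\le4(L+2)\,\opt.\qedhere
\]
\end{proof}

\end{document}
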